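# The Minimax Regret of Caching under Every Request-Independent Update Schedule, up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

***Abstract*—A cache that is expensive to recompute is refreshed only occasionally. The positions of these refreshes in the request stream are often random, because of the timer or because of the arrivals. We determine the minimax expected regret, up to logarithmic factors, for every distribution of update times that is independent of the adversary's requests. The adversary is oblivious, the policy knows the distribution, and the library is at least twice as large as the cache. The answer is an explicit function of the probabilities that windows of the stream contain an update. One consequence concerns Poisson arrivals that carry an arbitrary file sequence, fixed in advance in order of arrival. Over $T$ slots, the optimal sum of regret and computation cost is $\tilde\Theta(\sqrt T)$ for a deterministic timer with linearly growing intervals, $\tilde\Theta(T^{3/5})$ for the best fixed interval, and $\Omega(T^{2/3})$ for updates made after prescribed numbers of requests. The upper bounds use the minimax theorem and do not give an efficient implementation.**

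***Index Terms*—Caching; Computation Cost; Minimax Regret; Random Update Times**

## I. Introduction

Online caching policies can compete with the best static cache on any request sequence [2], but the standard guarantees allow a new decision after each request. Venkatesh, Chatterjee and Moharir [1] instead run the policy on a timer and charge for each run. For Follow-The-Perturbed-Leader (FTPL) they bound the sum of regret and computation cost by $\mathcal O(T^{2/3})$ under bounded or Poisson arrivals. They ask whether the arrivals or the requested files cause the loss relative to $\sqrt T$, and they leave open a lower bound and a matching policy.

Their model raises a more general question. Measured in requests, even a deterministic timer fires at random positions when arrivals are random. What, then, is the best possible regret under a given random schedule?

The closest results treat deterministic schedules. For update intervals $\tau_k$ and cache size $C$, Faizal et al. [3] prove a lower bound of order $\sqrt{C\sum_k\tau_k^2}$ when no interval dominates, and show that FTPL is order-optimal for equal intervals. Qiao and Wu [4] show that $\sqrt{\sum_k\tau_k^2}$ governs the regret of experts and online convex optimization under a fixed batch structure. Faticanti and Neglia [5] study caching with batches of a fixed number of requests. The lower bounds in [3], [4] let the adversary know the batch boundaries. We show that the regret can be polynomially smaller when it knows only their distribution. To our knowledge, no earlier work characterizes this case.

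A related literature obtains $\sqrt T$ regret with few switches [6]–[9]. There the learner may use the observed data to decide when to switch, which a timer cannot do. Poisson update times appear in [10], and the benefit of concealed revision times in zero-sum games is noted in [11]. Our proof builds on minimax duality for regret [12], the random-path method for electrical networks [13], exponential weights [14], and Khas'minskii's moment argument [15].

### A. Our Contributions

- We define a *critical scale* $\sigma^*$ for any request-independent schedule with known distribution. With at most $N$ requests per round and at least $2C$ files, the minimax expected regret against an oblivious adversary is $NC\sigma^*$ up to logarithmic factors. No stationarity, independence or tail assumption is made on the intervals. The result also holds for prediction with expert advice.
- For Poisson arrivals with files fixed in order of arrival, we find the optimal modified regret of the fixed and arithmetic timers of [1]. The exponents are $3/5$ and $1/2$. If the adversary can instead assign files by time slot, as in [1], no deterministic timer beats the exponent $2/3$.
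- For adversarial arrivals of bounded size, we determine the optimal modified regret, up to logarithmic factors, as a function of the number of random bits used by the timer.

## II. The Model

A cache holds $C$ files from a library of $L\ge 2C$ files. There are $n\ge\max\{C,2\}$ rounds. *Position* $s$ is the moment just after round $s$.

**File requests and arrivals:** Each round brings at most $N$ requests. An oblivious adversary fixes their numbers and the requested files in advance. We call this choice the *input*.

**Schedules:** A schedule is a random set $A\subseteq\{0,\dots,n\}$ that contains $0$ and $n$ and is independent of the input. At each position $s\in A$ with $s<n$, the policy selects a cache and keeps it until
$$a(s)=\min\{t\in A:t>s\}.$$
We define $a(s)$ by this formula for all $s<n$. Both sides know the distribution of $A$, but the adversary does not see its realization.

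**Policies:** A *plain* policy uses only the position $s$, the input of rounds $1,\dots,s$, and private coins independent of $A$. An *informed* policy may also see in advance all of $A$, and any other randomness independent of the input. Our upper bounds use plain policies, and our lower bounds hold for informed ones.

**Regret:** The regret is the number of hits of the best static cache minus that of the policy, in expectation over $A$ and the coins. Its minimax value is $R^*(A)$. As in [1], the **modified regret** adds a cost $K>0$ for each update, including the initial one.

We consider three settings.

1) **Setting 1:** *An arbitrary schedule*, as above.

2) **Setting 2:** *Poisson arrivals and a deterministic timer.* Each of $T$ slots receives an independent Poisson number of requests with known mean $\lambda>0$. Updates are separated by $\tau_1,\tau_2,\dots$ slots. Regret is also averaged over the arrivals, which the adversary does not see.

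   a) *Files by order:* the adversary fixes $x_1,x_2,\dots$, and the $i$th request overall is for $x_i$.

   b) *Files by slot:* the adversary fixes the file $x_{t,i}$ of the $i$th request in slot $t$, as in [1].

3) **Setting 3:** *Arbitrary arrivals and a timer with few random bits.* This is Setting 1 with $n=T$ slots as rounds, where the designer chooses $A$ as a function of $b$ fair bits. The policy's coins for selecting files are not counted.

## III. Results

A *window* $I=(s,t]$ consists of rounds $s+1,\dots,t$, and $|I|=t-s$. Let
$$q(I)=\mathbb P(a(s)<t),\qquad w(I)=\mathbb E[\min\{a(s),t\}-s].$$
Thus $q(I)$ is the probability of an update strictly inside $I$, and $w(I)$ is the expected number of rounds of $I$ served before any such update.

For $\sigma\ge1$, call $I$ *$\sigma$-dark* if
$$|I|\le\sigma\quad\text{and}\quad q(I)\le \frac{|I|}{8\sigma}.$$
Let $S(\sigma)$ be the maximum of $\sum|I|^2$ over families of disjoint $\sigma$-dark windows. The **critical scale** $\sigma^*$ is the supremum of the $\sigma\ge1$ for which at least one of the following holds:

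- (i) $S(\sigma)\ge C\sigma^2$;
- (ii) there are $C$ disjoint windows with $w(I)\ge\sigma$.

We have $1\le\sigma^*\le n/C$. Since $w((s,t])=\sum_{i=s+1}^t(1-q((s,i]))$, the critical scale depends only on the probabilities $q$. Given these, each condition can be tested by dynamic programming in $\mathcal O(n^2)$ operations.

**Theorem 1.** *[Setting 1] There is an absolute constant $c$ such that, for every schedule,*
$$\tfrac18\,NC\sigma^*\ \le\ R^*(A)\ \le\ c\,NC\sigma^*\ln\frac{eL}{C}\,\ln^3 n .$$
*The same bounds hold for prediction with a finite set $\mathcal F$ of at least two experts and gains in $[0,1]$, with $N=1$, $C=\lfloor\log_2|\mathcal F|\rfloor$, and the factor $\ln(eL/C)$ removed.*

For a deterministic schedule, $\sigma^*=\sqrt{\sum_k\tau_k^2/C}$ whenever no interval exceeds this value, which recovers the rates in [3], [4] up to logarithms. In general, the theorem shows that advance knowledge of the realized schedule is worth at most logarithmic factors to the cache. It also identifies a nearly optimal adversary: choose windows that updates tend to miss, and repeat one random file throughout each.

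The upper bound must exclude every other way of hiding from the schedule. Its main step shows that a bounded reward process can fluctuate widely only if it uses dark windows or is predictable at update times. In the latter case the cache gains enough from the predictions to pay for the fluctuations.

In the remaining results, $\lambda,K,C,L$ are fixed, and tildes hide powers of $\ln T$.

**Theorem 2.** *[Setting 2]*

1. *With files by order and a fixed interval $1\le\tau\le T$, the minimax regret is*
$$\tilde\Theta\big(\sqrt T+\min\{\tau^{3/2},\sqrt{\tau T}\}\big).$$
*The best modified regret over fixed intervals is therefore $\tilde\Theta(T^{3/5})$, attained at $\tau=\lceil T^{2/5}\rceil$.*
2. *With files by order and $\tau_k=\tau(1+(k-1)d)$ for fixed positive integers $\tau,d$, the minimax modified regret is $\tilde\Theta(\sqrt T)$. Every timer has regret $\Omega(\sqrt T)$.*
3. *With files by slot, every deterministic timer has modified regret $\Omega(T^{2/3})$. The same bound holds with files by order if updates are made after deterministic numbers of requests.*

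So with files by order, a timer is polynomially better than a request counter. At slot $t$, the number of requests so far is uncertain by about $\sqrt t$. An interval of that length conceals the updates from the adversary, and the arithmetic timer has such intervals throughout. A fixed interval $\tau$ remains exposed for about the first $\tau^2$ slots, which accounts for the term $\tau^{3/2}$.

**Theorem 3.** *[Setting 3] For all $N\ge1$ and $b\ge0$, the optimal modified regret is*
$$\tilde\Theta\big(N\sqrt T+(NT)^{2/3}\,2^{-b/3}\big).$$

For $b=0$ and $N=T^{(1-\beta)/2}$ with $\beta\in(0,1)$, this is $T^{1-\beta/3}$. Hence the exponent for FTPL in [1, Theorem 2] is optimal among deterministic timers.

## IV. Conclusion

Up to logarithmic factors, the expected regret of a known, request-independent schedule against an oblivious adversary is determined by how likely each window is to contain an update. When files are fixed by order, the randomness of Poisson arrivals alone is enough to bring the modified regret down to $\tilde{\mathcal O}(\sqrt T)$.

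Our policy is a solution of a finite but exponentially large zero-sum game. The cost model counts its executions and does not account for the work inside them. Finding an efficient policy for general schedules, determining the exact logarithmic factors, and handling an unknown schedule distribution remain open.

## Appendix

Throughout, $c$ denotes a positive constant that may change between occurrences. It is absolute in Sections A–E.

### A. Lower Bound in Theorem 1

We adapt the random-file construction of [2], [3]. Fix $2C$ files and disjoint windows $I_j$ of lengths $\ell_j$. Give each window, and each round outside the windows, an independent uniform file among these $2C$. Every round requests its file $N$ times. We count hits in units of $N$.

Before the first update inside a window, the cache is independent of that window's file. The policy therefore has at most
$$\frac n2+\frac12\sum_j(\ell_j-w(I_j))\ \le\ \frac n2+\frac12\sum_jq(I_j)\ell_j$$
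expected hits.

Group the files into $C$ pairs. Let the comparator keep, from each pair, the file requested more often inside the windows. For one pair, the difference of the two counts is $X=\sum_j\ell_j\xi_j$, where the $\xi_j$ are independent, equal $\pm1$ with probability $1/(2C)$ each, and are otherwise zero. The comparator has $n/2+(C/2)\mathbb E|X|$ expected hits.

Put $v=\sum_j\ell_j^2/C$ and $\ell=\max_j\ell_j$. Then $\mathbb EX^2=v$ and $\mathbb EX^4\le3v^2+\ell^2v$. Hölder's inequality gives $\mathbb E|X|\ge(\mathbb EX^2)^{3/2}/(\mathbb EX^4)^{1/2}$. So the regret is at least
$$\frac{Cv}{2\sqrt{3v+\ell^2}}-\frac12\sum_jq(I_j)\ell_j. \tag{1}$$

Under (i), choose a subfamily with $\sigma^2\le v\le2\sigma^2$, which is possible because $\ell_j\le\sigma$. Then (1) is at least $C\sigma/4-C\sigma/8$.

Under (ii), let the comparator instead keep $C$ of the $2C$ files, including those of the $C$ windows. It has $n/2+\frac12\sum_j\ell_j$ expected hits, so the regret is at least $\frac12\sum_jw(I_j)\ge C\sigma/2$.

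For experts, use the $2^C$ caches that contain one file from each pair, duplicating some if needed. Case (i) is unchanged. In case (ii), draw the file of window $j$ uniformly from pair $j$, and the same calculation applies. ∎

We record another consequence of (1), using $\ell^2\le Cv$. If the rounds can be partitioned into $h$ windows with $q=0$, then this random input forces regret at least
$$\frac N4\sqrt{\textstyle\sum_j\ell_j^2}\ \ge\ \frac{Nn}{4\sqrt h}. \tag{2}$$

### B. Preparation for the Upper Bound

Divide all rewards by $N$. Let $\sigma$ be the power of two in $(4\sigma^*,8\sigma^*]$, and put $J=\log_2\sigma$ and $\Lambda=\ln(1+n^2)$. Both $J$ and $\Lambda$ are at most $c\ln n$. We first reduce to the case
$$S(\sigma)\le C\sigma^2,\qquad \mathbb E[a(s)-s]\le\sigma/2\quad(0\le s<n). \tag{3}$$

Let $s_0=n$. While it exists, let $s_{j+1}$ be the largest $s<s_j$ with $w((s,s_j])>\sigma/2-1$. Moving a left endpoint back by one increases $w$ by at most one, so $w((s,s_j])\le\sigma/2$ for $s_{j+1}\le s<s_j$. Since $\sigma/2-1>\sigma^*$, condition (ii) shows that fewer than $C$ new points are produced.

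Add these points to $A$. The enlarged schedule satisfies (3), because adding updates cannot create dark windows. A plain policy for it can be run on the original schedule. The two runs differ only in rounds $(s_j,\min\{a(s_j),s_{j-1}\}]$ for $j\ge1$, at an expected cost of at most $C\sigma/2$. We may therefore assume (3).

For $s<n$, define
$$\rho_s=\mathbb P(s\in A),\qquad P(s,t)=\mathbb P(a(s)=t\mid s\in A),\qquad \mu_s(t)=\mathbb P(a(s)=t).$$
If $\rho_s=0$, take $P(s,s+1)=1$. Sums containing $\rho_s$ run only over $s<n$. Splitting according to the previous update gives, for $v<t$,
$$\mu_v(t)=\sum_{s\le v}\rho_sP(s,t),\qquad \mathbb P(t\in A)=\mu_v(t)+\sum_{v<s<t}\rho_sP(s,t). \tag{4}$$
By the second identity, the Markov chain with kernel $P$ and initial law $\mu_v$ visits each $t\in(v,n)$ with probability $\rho_t$. This holds whether or not $A$ itself is Markov. By the first identity and (3),
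$$\sum_{s\le v}\rho_s\sum_tP(s,t)(t-v)^+\le\sigma/2\qquad(0\le v\le n). \tag{5}$$

For a function $H$ of the position, write
$$\partial H(s)=\sum_tP(s,t)(H(t)-H(s)),\qquad \nabla H(i)=H(i)-H(i-1).$$
Telescoping along $A$ gives
$$\sum_{s\le v}\rho_s\,\partial H(s)=\sum_t\mu_v(t)H(t)-H(0)\qquad(v<n). \tag{6}$$
In particular, the full sum is $H(n)-H(0)$.

### C. A Deterministic Inequality

Let $Q_k(s)=\sum_{s<i\le\min\{s+2^k,n\}}\nabla H(i)^2$.

**Lemma 1.** *There are numbers $\gamma_i\in[0,2\sigma]$, depending only on the distribution of $A$ and on $\sigma$, with $\sum_i\gamma_i\le6JC\sigma^2$ and the following property. Let $u<n$ and $H:\{u,\dots,n\}\to\mathbb R$. Let $m_s>0$ satisfy $\sum_{s>u}\rho_sm_s\le7\sigma$. Then*
$$(H(n)-H(u))^2\le cJ^2\sigma\sum_{s>u}\rho_s\frac{\partial H(s)^2}{m_s}+2J\sum_{i>u}\gamma_i\nabla H(i)^2+64J\sigma\sum_{k=1}^J\sum_{s>u}\rho_sm_s2^{-k}Q_k(s).$$

*Proof.* For $0\le k\le J$, let $D_k$ be the set of positions $s<n$ with
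$$\mathbb P(a(s)<s+2^k)\le2^k/(8\sigma).$$
For such $s$ we have $s+2^k\le n$, and $(s,s+2^k]$ is $\sigma$-dark. The set $D_0$ contains every $s<n$. The set $D_J$ is empty, by (3) and Markov's inequality.

Let $O_k=\bigcup_{s\in D_{k-1}}(s,s+2^k]$ and $\gamma_i=\sum_{k=1}^J2^k\mathbf 1\{i\in O_k\}$. Select disjoint windows $(s,s+2^{k-1}]$ with $s\in D_{k-1}$ greedily from the left. Extending each to three times its length covers $O_k$. Hence $2^k|O_k|\le6S(\sigma)$, which proves the bounds on $\gamma$.

*A random route.* We construct a route from $u$ to $n$. Its state is a position and a level, starting from $(u,0)$. It has two kinds of move from $(s,j)$.

- A *jump* goes to $(t,j)$, with $t$ drawn from $P(s,\cdot)$.
- A *slide* goes to $(t,k)$, where $k$ is the smallest level above $j$ with $s\notin D_k$, and $t$ is drawn from $\mu_s$ conditioned on $t<s+2^k$.

At level $0$ the route slides, and at level $J$ it jumps. At any other level $j$ it slides with probability $\min\{1,m_s2^{-j}\}$ and otherwise jumps. It stops on reaching position $n$.

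Let $o_j(s)$ be the probability of visiting $(s,j)$. Each level $j\ge1$ is entered at most once. Given entry from position $v$, the entrance law is at most $8\sigma2^{-j}\mu_v$. The route then follows $P$ until it leaves the level. By (4),
$$o_j(s)\le8\sigma2^{-j}\rho_s\qquad(j\ge1,\ s<n). \tag{7}$$

The difference $H(n)-H(u)$ is the expected total change of $H$ over jumps plus that over slides. We bound the square of each part.

*Jumps.* At a level $1\le j<J$, jumps occur only where $m_s<2^j$. Summed over these positions, $\sum_so_j(s)m_s2^{-j}\le1$, because the route slides out of level $j$ at most once. By Cauchy–Schwarz and (7), the squared expected contribution of these jumps is at most
$$\sum_so_j(s)\frac{2^j}{m_s}\partial H(s)^2\le8\sigma\sum_{s>u}\rho_s\frac{\partial H(s)^2}{m_s}.$$
At level $J$ we have $o_J(s)\le8\rho_s$. Cauchy–Schwarz and $\sum_{s>u}\rho_sm_s\le7\sigma$ give the same bound with $448$ in place of $8$. Adding the $J$ levels yields the first term of the lemma.

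*Slides.* A slide from $s$ into level $k$ changes $H$ by at most $(2^kQ_k(s))^{1/2}$. Let $\pi_k(s)$ be the probability that such a slide occurs. There are at most $J$ slides, so their squared expected contribution is at most
$$J\sum_{k,s}\pi_k(s)2^kQ_k(s).$$
Since $\sum_s\pi_k(s)\le1$ for each $k$, the terms with $s\in D_{k-1}$ contribute at most $J\sum_{i>u}\gamma_i\nabla H(i)^2$. If $s\notin D_{k-1}$, the slide must come from level $k-1\ge1$. Then $s>u$, and (7) gives $\pi_k(s)\le32\sigma\rho_sm_s4^{-k}$.

Combining jumps and slides by $(x+y)^2\le2x^2+2y^2$ finishes the proof. ∎

### D. Fluctuation and Predictability

Fix a distribution over the finitely many inputs. Expectations in this section and the next are over the input, and the schedule enters only through $\rho$ and $P$. Let $\mathbb E_u$ denote conditioning on the first $u$ rounds, and let $\Delta_u=\mathbb E_u-\mathbb E_{u-1}$.

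**Lemma 2.** *Let $|Y|\le n$ and $|r|\le1$ be random variables. Put $W=|Y|+2/n$ and $m_u=\mathbb E_uW+\mathbb E_{u-1}W$. Then*
$$\sum_u\mathbb E\frac{(\Delta_uY)^2+(\Delta_uW)^2}{m_u}\le4\Lambda\,\mathbb EW,\qquad \sum_u\mathbb E[m_u(\Delta_ur)^2]\le148\Lambda\,\mathbb EW.$$

*Proof.* Let $X$ be either $Y^++1/n$ or $Y^-+1/n$. On the interval $[1/n,n+1/n]$, the function $\phi(x)=x\ln(nx)$ satisfies $0\le\phi(x)\le\Lambda x$ and $\phi''(x)=1/x$. Taylor's formula gives
$$\mathbb E\phi(\mathbb E_uX)-\mathbb E\phi(\mathbb E_{u-1}X)\ge\mathbb E\frac{(\Delta_uX)^2}{2m_u}.$$
Sum over $u$ and over both choices of $X$. Their sum is $W$ and their difference is $Y$, so the first inequality follows.

For the second, write $W_u=\mathbb E_uW$ and $r_u=\mathbb E_ur$. The martingale property gives
$$\mathbb E[W_ur_u^2-W_{u-1}r_{u-1}^2]=\mathbb E[W_u(\Delta_ur)^2+2r_{u-1}\Delta_uW\Delta_ur].$$
Let $\Sigma=\sum_u\mathbb E[m_u(\Delta_ur)^2]$. Telescoping, and using $m_u=2W_u-\Delta_uW$ and $|\Delta_ur|\le2$, we get
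$$\Sigma\le2\mathbb EW+6\sum_u\mathbb E|\Delta_uW\Delta_ur|\le2\mathbb EW+\frac\Sigma2+18\sum_u\mathbb E\frac{(\Delta_uW)^2}{m_u}.$$
Now apply the first inequality. ∎

A *path* is an adapted process $z$ with $z_0=0$ and $|\nabla z(i)|\le1$. Define
$$Y_s(z)=\mathbb E_s\,\partial z(s),\qquad G(z)=\sum_s\rho_s|Y_s(z)|,\qquad M(z)=z_n-\sum_s\rho_sY_s(z).$$
Here $Y_s$ is the predicted change of $z$ until the next update, $G$ measures total predictability, and $M$ is the unpredicted part. By (6), $\mathbb EM(z)=0$.

**Lemma 3.** *If a path satisfies $\mathbb E_u\sum_{s\ge u}\rho_s|Y_s|\le3\sigma$ for all $u$, then*
$$\mathbb Ez_n^2\le cJ^2\Lambda\sigma^2+2J\sum_i\gamma_i\,\mathbb E\nabla z(i)^2.$$

*Proof.* By (6), $|\mathbb Ez_n|\le3\sigma$. Also $\operatorname{Var}z_n=\sum_u\mathbb E(\Delta_uz_n)^2$.

Fix $u\ge1$ and an outcome, and apply Lemma 1 from position $u-1$ to $H(t)=\Delta_uz_t$. We have $H(u-1)=0$, $\nabla H(i)=\Delta_u\nabla z(i)$, and $\partial H(s)=\Delta_uY_s$ for $s\ge u$. Use the weights
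$$m_s=\mathbb E_uW_s+\mathbb E_{u-1}W_s,\qquad W_s=|Y_s|+2/n.$$
They are admissible, since $\sum_{s\ge u}\rho_sm_s\le6\sigma+4\le7\sigma$.

Take expectations and sum over $u$. Apply Lemma 2 to each $Y_s$ and each pair $(Y_s,\nabla z(i))$. Since $Q_k(s)$ has at most $2^k$ terms, the first and third terms of Lemma 1 each contribute at most
$$cJ^2\Lambda\sigma\sum_s\rho_s\mathbb EW_s\le cJ^2\Lambda\sigma^2.$$
For the second term, use $\sum_u\mathbb E(\Delta_u\nabla z(i))^2\le\mathbb E\nabla z(i)^2$. ∎

**Lemma 4.** *There is $\eta=1/(cJ^2\Lambda\sigma)$ such that every path satisfies*
$$\mathbb E\exp\big(\eta\,[M(z)-G(z)/8-C\sigma]\big)\le\sqrt2.$$

*Proof.* Let $M_u=\mathbb E_uM(z)$. Since $M(z)=\sum_s\rho_s(\partial z(s)-Y_s)$, identity (6) gives
$$M_u=\mathbb E_u\sum_t\mu_u(t)z_t-\sum_{s\le u}\rho_sY_s\quad(u<n),\qquad M_u-M_{u-1}=\Delta_u\sum_t\mu_{u-1}(t)z_t.$$
By (3), for all $u\le n$,
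$$\Big|M_u-z_u+\sum_{s\le u}\rho_sY_s\Big|\le\frac\sigma2,\qquad |M_u-M_{u-1}|\le\sigma. \tag{8}$$

Define the nondecreasing adapted process
$$U_u=\frac1\sigma\sum_{s\le u}\rho_s|Y_s|+\frac1{J\sigma^2}\sum_{i\le u}\gamma_i.$$
By (5), $\rho_s|Y_s|\le\sigma/2$, so the increments of $U$ are at most $1$. Also $\sigma U_n\le G(z)+6C\sigma$.

*Variance over one block.* Fix $v<n$ and condition on the first $v$ rounds. Let $\theta$ be the first $u>v$ with $U_u-U_v\ge1$, or $n$ if there is none. Consider the path $z'_t=z_{\min\{t,\theta\}}-z_{\min\{t,v\}}$ under the conditional law, and write $Y'_s=Y_s(z')$. There are three cases.

- For $s<v$, we have $|Y'_s|\le\sum_tP(s,t)(t-v)^+$.
- For $v\le s<\theta$, we have $|Y'_s|\le|Y_s|+\mathbb E_s\sum_tP(s,t)(t-\theta)^+$.
- For $s\ge\theta$, we have $Y'_s=0$.

Moreover, $\sum_{v\le s<\theta}\rho_s|Y_s|\le3\sigma/2$. The event $\{s<\theta\}$ is known at position $s$. So the tower property, with (5) applied at $v$ and at $\theta$, shows that $z'$ satisfies the hypothesis of Lemma 3.

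Since $U_\theta-U_v\le2$, we have $\sum_i\gamma_i\nabla z'(i)^2\le2J\sigma^2$, and (8) gives $|M_\theta-M_v-z'_n|\le3\sigma$. Lemma 3 now yields
$$\mathbb E_v(M_\theta-M_v)^2\le V:=cJ^2\Lambda\sigma^2, \tag{9}$$
where we may assume $V\ge\sigma^2$.

*Exponential moment.* Set $\eta=\sigma/(64V)$, $\kappa=\eta\sigma/8$, and $\alpha_u=4\eta^2\mathbb E_{u-1}(M_u-M_{u-1})^2$. Starting from any $v$, divide the remaining rounds into successive blocks as above, numbered from $0$. Throughout block $j$ we have $U_u-U_v\ge j$. By (9),
$$\mathbb E_v\sum_{u>v}\alpha_ue^{-2\kappa(U_u-U_v)}\le\sum_{j\ge0}4\eta^2Ve^{-2\kappa j}\le\frac{4\eta^2V}{\kappa}=\frac12. \tag{10}$$

Expand $e^{-2\kappa U_n}\prod_u(1+\alpha_u)$. With $u_0=0$, the term indexed by $u_1<\dots<u_k$ is at most
$$\prod_{j=1}^k\alpha_{u_j}e^{-2\kappa(U_{u_j}-U_{u_{j-1}})}.$$
Applying (10) from the last index backwards, the terms of degree $k$ have total expectation at most $2^{-k}$. Hence
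$$\mathbb E\Big[e^{-2\kappa U_n}\prod_u(1+\alpha_u)\Big]\le2.$$

By (8) and $e^x\le1+x+x^2$ for $|x|\le1$, we also have $\mathbb E_{u-1}e^{2\eta(M_u-M_{u-1})}\le1+\alpha_u$. Therefore
$$\mathbb E\Big[e^{2\eta M_n}\Big/\prod_u(1+\alpha_u)\Big]\le1.$$
Cauchy–Schwarz gives $\mathbb Ee^{\eta M_n-\kappa U_n}\le\sqrt2$. Finally, $\kappa U_n\le\eta(G(z)/8+C\sigma)$. ∎

### E. Upper Bound in Theorem 1

Let $\mathcal F$ be the set of caches or experts. Let $g_t(f)\in[0,1]$ be the reward of $f$ in round $t$, and put $Z^f_t=\sum_{i\le t}g_i(f)$. For experts, first round the gains down to multiples of $1/n$. This changes the regret by at most one and makes the input set finite.

Deterministic plain policies and inputs form a finite zero-sum game. By the minimax theorem, it suffices to bound the expected regret against each known input distribution. Given that distribution, at position $s$ choose an $f$ attaining $\Phi_s=\max_fY_s(Z^f)$. This is a plain policy, and its expected regret is
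$$\mathbb E\Big[\max_fZ_n^f-\sum_s\rho_s\Phi_s\Big]=\mathbb E\max_f\,[M(Z^f)-\Gamma(f)], \tag{11}$$
where
$$\Gamma(f)=\sum_sd_s(f),\qquad d_s(f)=\rho_s(\Phi_s-Y_s(Z^f))\in[0,\sigma/2].$$

We subtract from each $Z^f$ a common path whose predictions are close to $\Phi_s$. Define exponential weights and their reward path by
$$p_s(f)\propto\exp\Big(-\frac1\sigma\sum_{v<s}d_v(f)\Big),\qquad \bar Z_t=\sum_{i\le t}\sum_fp_{i-1}(f)g_i(f).$$
Let $\bar d_s=\sum_fp_s(f)d_s(f)$. Since $e^{-x}\le1-x/2$ on $[0,1]$, step $s$ multiplies the total unnormalized weight by at most $e^{-\bar d_s/(2\sigma)}$. Hence
$$\sum_s\bar d_s\le2\min_f\Gamma(f)+2\sigma\ln|\mathcal F|.$$

Also $p_{s+1}(f)\ge p_s(f)(1-d_s(f)/\sigma)$, so the total variation distance between $p_s$ and $p_{s+1}$ is at most $\bar d_s/\sigma$. It follows that
$$\Big|Y_s(\bar Z)-\sum_fp_s(f)Y_s(Z^f)\Big|\le\mathbb E_s\sum_{v\ge s}\frac{\bar d_v}{\sigma}\sum_tP(s,t)(t-v)^+.$$
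Multiply by $\rho_s$, sum over $s$, and apply (5). For $\Xi=\sum_s\rho_s|\Phi_s-Y_s(\bar Z)|$ this gives
$$\mathbb E\,\Xi\le\frac32\,\mathbb E\sum_s\bar d_s\le3\,\mathbb E\min_f\Gamma(f)+3\sigma\ln|\mathcal F|. \tag{12}$$

Each $z^f=Z^f-\bar Z$ is a path, and $G(z^f)\le\Gamma(f)+\Xi$. Since $M$ is linear and $\mathbb EM(\bar Z)=0$, the regret (11) is at most
$$\mathbb E\max_f\Big[M(z^f)-\frac{G(z^f)}8\Big]+\mathbb E\Big[\frac\Xi8-\frac78\min_f\Gamma(f)\Big].$$
By Lemma 4 and Jensen's inequality, the first term is at most $C\sigma+\eta^{-1}\ln(\sqrt2|\mathcal F|)$. By (12), the second is at most $\sigma\ln|\mathcal F|$.

Finally, $\eta^{-1}\le c\sigma^*\ln^3n$, while $\ln|\mathcal F|\le C\ln(eL/C)$ for caching and $\ln|\mathcal F|\le2C$ for experts. Adding the cost $C\sigma/2$ from Section B and restoring the factor $N$ proves the theorem. ∎

### F. Proof of Theorem 2

Let $\Pi(t)$ be the number of requests in the first $t$ slots.

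*General lower bounds.* Take independent uniform files, condition on the arrivals, and apply (2) to windows of one request. The regret is at least $\mathbb E\sqrt{\Pi(T)}/4=\Omega(\sqrt T)$.

In both cases of part 3, the adversary can assign one random file to each update interval without seeing the arrivals. Conditional on the arrivals, with $B$ updates, (2) gives modified regret at least
$$\Pi(T)/(4\sqrt B)+KB\ge c\,\Pi(T)^{2/3}.$$
Taking expectations proves part 3.

*Reduction to Setting 1.* Treat each request as a round, and set $n=\lceil\lambda T\rceil$. For the analysis, continue the arrivals beyond $T$ and add updates at slots $T,T+1,\dots$. Let $t_k$ be the update times, with $t_0=0$, and let $A=\{\min(\Pi(t_k),n):k\ge0\}$. With files by order, $A$ is independent of the input. The regrets on the first $n$ and the first $\Pi(T)$ requests differ by at most $\mathbb E|\Pi(T)-n|=\mathcal O(\sqrt T)$. Together with the bound $\Omega(\sqrt T)$, Theorem 1 shows that the minimax regret is $\tilde\Theta(\sqrt T+\sigma^*)$.

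*Upper bounds on $\sigma^*$.* Let $\tau_{\max}$ be the longest interval and $\omega=1+\lambda\tau_{\max}$. Embed the arrivals in a Poisson process. An update follows arrival $s+1$ within time $\tau_{\max}$, so the strong Markov property gives $\mathbb E[a(s)-s]\le\omega$. Thus (ii) fails for $\sigma>\omega$. Since dark windows have $q\le1/8$, they have length at most $2\omega$.

Suppose that $t_k-t_{k-1}\le\beta\sqrt{t_k}$ whenever $t_k>t^\circ$, for a constant $\beta$. Let $s^\circ$ be $\lambda t^\circ$ plus a sufficiently large constant. For $s\ge s^\circ$, take the first $t_k$ with $\lambda t_k\ge s$. Then $\lambda t_k-s=\mathcal O(\sqrt s)$. By Stirling's formula, $\mathbb P(\Pi(t_k)=i)\ge c/\sqrt s$ for every integer $i\in(s,s+\sqrt s]$. So a window starting at $s$ with length $2\le\ell\le2\omega$ has
$$q\ge c\,\frac{\min\{\ell-1,\lfloor\sqrt s\rfloor\}}{\sqrt s}\ge\frac{c\,\ell}{\omega+\sqrt n}.$$
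It is not dark once $\sigma$ exceeds a constant multiple of $\omega+\sqrt n$. For such $\sigma$, every dark window has length one or starts before $s^\circ$, so $S(\sigma)\le n+2\omega(s^\circ+2\omega)$. Hence
$$\sigma^*=\mathcal O\big(\sqrt T+\tau_{\max}+\sqrt{\tau_{\max}t^\circ}\big).$$

For a fixed interval, take $\beta=1$ and $t^\circ=\min\{\tau^2,T\}$. This gives the upper bound in part 1. For the arithmetic timer, take $\beta=\sqrt{2\tau d}$ and $t^\circ=0$. Both $\tau_{\max}$ and the number of updates are $\mathcal O(\sqrt T)$, which proves part 2.

*Lower bound on $\sigma^*$ for a fixed interval.* Let $m=\lambda\tau$. We may assume that $m$ exceeds a large constant, since otherwise $\Omega(\sqrt T)$ suffices. Put
$$k_0=\big\lfloor\min\{m/(100\ln m),\,T/\tau\}\big\rfloor.$$
If $k_0<3C$, then $\tau=\Omega(T)$. Taking $C$ consecutive windows of length $\lfloor m/(2C)\rfloor$ from the start gives $\sigma^*=\Omega(T)$ by (ii).

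Otherwise, for each $0\le k<k_0$ take a window $I_k$ of length at least $m/3$ with endpoints in $[km+m/4,\ km+3m/4]$. An update inside $I_k$ requires $\Pi(k\tau)$ or $\Pi((k+1)\tau)$ to deviate from its mean by at least $m/4$. The Poisson tail bound gives
$$q(I_k)\le2\exp\Big(-\frac{(m/4)^2}{2(k_0m+m/4)}\Big)\le\frac1m.$$
For $\sigma=(m/3)\sqrt{k_0/C}$, these windows are $\sigma$-dark and satisfy (i). Therefore $\sigma^*=\tilde\Omega(\min\{\tau^{3/2},\sqrt{\tau T}\})$. Adding the cost $K\lceil T/\tau\rceil$ and minimizing over $\tau$ completes part 1. ∎

### G. Proof of Theorem 3

Let $R=N\sqrt T+(NT)^{2/3}2^{-b/3}$.

Suppose a timer makes $B$ updates in expectation. Each possible update position has probability at least $2^{-b}$, so there are at most $2^bB$ such positions. They partition the rounds into windows with $q=0$. By (2), the modified regret is at least
$$\frac{NT}{4\sqrt{2^bB}}+KB=\Omega\big((NT)^{2/3}2^{-b/3}\big).$$
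Windows of length one also give $N\sqrt T/4$. Together these prove the bound $\Omega(R)$.

For the upper bound, let $\delta=\lfloor R^2/(N^2T)\rfloor\in[1,4T]$. Let $h\ge1$ be the least power of two with $h\ge N^2T^2/R^3$, so that $h\le2^b$. Draw $j$ uniformly from $\{0,\dots,h-1\}$. Let $A$ consist of $0$, $T$, and the positions congruent to $j\delta$ modulo $h\delta$. The number of updates is at most $2+T/(h\delta)\le2+2R$.

Every wait is at most $h\delta$, and a window of length $\ell\ge2\delta$ has $q\ge\min\{1,\ell/(2h\delta)\}$. For $\sigma>h\delta$, condition (ii) therefore fails and $S(\sigma)\le2\delta T$. Hence $\sigma^*\le h\delta+\sqrt{2\delta T}$.

We have $N\sqrt{\delta T}\le R$. If $h=1$, then $Nh\delta\le2N\sqrt{\delta T}\le2R$. If $h>1$, then $Nh\delta\le2NT/R\le2R$. Theorem 1 now gives regret $\tilde{\mathcal O}(R)$. ∎
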